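# A square-root law for a viscosity extragradient method when the fixed point and variational inequality problems have no common solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient-type scheme of Kumar, Osward and Sangago without assuming that the asymptotically nonexpansive mapping $T$ and the variational inequality have a common solution. Suppose that the orbits of $T$ converge in norm, that the limiting iteration mapping has a fixed point, and that the parameters satisfy suitable regularity conditions. We prove strong convergence when the product of two convergence rates of the powers $T^n$ is negligible relative to the viscosity weights $\alpha_n$. For monotone rates tending to zero, this condition is also necessary in the worst case. In particular, a uniform rate $o(\sqrt{\alpha_n})$ suffices where the standard perturbation results require $o(\alpha_n)$ or summability, and the exponent $1/2$ is sharp in $\mathbb R^3$. Asymptotic regularity cannot replace norm convergence of the orbits. For unconstrained smooth convex minimization with step $1/L$, we also bound the loss of optimality at the limit.

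## 1. Introduction

Many models impose two requirements on one unknown: an equilibrium condition, written as a variational inequality, and a constraint, written as a fixed point equation. Convergence theorems for such models usually assume that the two are compatible. This is hard to verify and can be destroyed by a small change of the data, so it matters what an algorithm does when it fails.

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(T)$ is the fixed point set of $T$. The mapping $T:C\to C$ is *asymptotically nonexpansive*, that is,
$$\|T^nx-T^ny\|\le k_n\|x-y\|\quad(x,y\in C),\qquad 1\le k_n\to1 .$$
It is called *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for each $x$. The mapping $f:C\to C$ is a contraction with constant $\rho\in(0,1)$. The mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, that is,
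$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\quad(x,y\in C).$$
For $0<\lambda<2\alpha$ the mapping $G_\lambda=P_C(I-\lambda A)$ is nonexpansive, and its fixed point set is
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

In 1967, Halpern [7] introduced anchored iterations for a nonexpansive mapping. Wittmann [16] proved their convergence for weights of bounded variation with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and Moudafi [12] replaced the anchor by a contraction. Motivated by Korpelevich's method [8], Kumar, Osward and Sangago [10] proposed the scheme
$$
\begin{cases}
x_1\in C,\quad y_n=P_C(x_n-\lambda_nAx_n),\\
z_n=P_C(y_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n,
\end{cases}\tag{1.1}
$$
and stated the following result.

**Theorem 1.1** ([10]). *Let $T$ be asymptotically regular, with $F(T)\cap VI(C,A)\neq\emptyset$. Suppose that*
$$\alpha_n\in[0,1],\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\tag{1.2}$$
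*that $0<a\le\lambda_n\le b<2\alpha$, that $\lambda_{n+1}-\lambda_n\to0$, and that $k_n-1=o(\alpha_n)$. Then $\{x_n\}$ converges strongly to $z=P_{F(T)\cap VI(C,A)}f(z)$.*

We ask what (1.1) computes when $F(T)\cap VI(C,A)=\emptyset$. For two projections, questions of this kind go back to Cheney and Goldstein [5]. The powers in (1.1) add a difficulty: the mappings $T^nG_{\lambda_n}^2$ need not share a fixed point, so theorems on common fixed points of a sequence of mappings, such as [1], do not apply.

The closest earlier results treat the iteration mappings as perturbations of one nonexpansive mapping. In 2009, López, Martín and Xu [11] did this for Halpern's iteration, with perturbations that are summable or $o(\alpha_n)$ on bounded sets. See also Xu [17], and [6] for recent quantitative work on inexact iterations. For (1.1), this approach requires $T^n$ to approach its limit at such a rate.

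We show that the true requirement is of second order. Suppose that $T^nx\to Rx$ in norm for every $x$, that $RG_\lambda^2$ has a fixed point, and that the parameters satisfy conditions (i) and (ii) of Theorem 3.1. Then only the *product* of two errors has to be small: the error along one particular orbit, and the uniform distance of the powers from $F(T)$. Theorem 3.3 shows that this condition is exact for monotone null rates. Theorem 3.4 locates the threshold for power rates in $\mathbb R^3$.

Our hypotheses on the orbits and parameters are stronger than those of Theorem 1.1. Theorem 3.5 and Remark 3.6 show that these additions cannot be omitted when there is no common solution. Section 4 gives applications to error bounds and convex minimization. Theorem 1.1 is not used in the proofs.

## 2. Preliminaries

The weights always satisfy (1.2).

**Definition 2.1.** A real sequence $\{c_n\}$ is *negligible* if for every $\eta>0$ there is $N$ such that
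$$\sum_{n=m}^lc_n\le\eta\Big(1+\sum_{n=m}^l\alpha_n\Big)\qquad(l\ge m\ge N).$$

Summable sequences and sequences that are $o(\alpha_n)$ are negligible. So are finite sums and positive multiples of negligible sequences. A nonnegative negligible sequence tends to zero. The next lemma is a variant of Xu's lemma [17].

**Lemma 2.2.** *Let $\gamma>0$ and $t_n\ge0$, and suppose that $t_{n+1}\le(1-\gamma\alpha_n)t_n+c_n$ with $\{c_n\}$ negligible. Then $t_n\to0$.*

*Proof.* Fix $\eta$ and the corresponding $N$. If $m\ge N$ and $t_n>2\eta/\gamma$ for $m\le n\le l$, then
$$t_{l+1}\le t_m+\eta-\eta\sum_{n=m}^l\alpha_n .$$
Hence every run of such indices is finite. If a maximal run starts at $m>N$, then $t_m\le t_{m-1}+c_{m-1}\le2\eta/\gamma+2\eta$. Thus $\limsup t_n\le2\eta/\gamma+3\eta$. ∎

**Lemma 2.3** ([3, 13]).

(a) *A nonexpansive self-mapping of $C$ has a closed convex fixed point set, which is nonempty if $C$ is bounded.*

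(b) (Opial) *If such a mapping is asymptotically regular and has a fixed point, then each orbit converges weakly to a fixed point.*

(c) (Kirszbraun) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Definition 2.4.** We say that $T$ has the *limit retraction* $R$ if $T^nx\rightharpoonup Rx\in F(T)$ for each $x\in C$. For $\lambda\in(0,2\alpha)$ we then put
$$S=RG_\lambda^2,\qquad\Omega=F(S)\subset F(T).$$

By weak lower semicontinuity of the norm, $R$ is nonexpansive. Also $RT^n=R$ and $F(R)=F(T)$. Hence $F(T)$ and $\Omega$ are closed and convex.

If all orbits converge in norm, then $T$ is asymptotically regular and has a limit retraction. Conversely, let $H$ be finite-dimensional and let $T$ be asymptotically regular with a fixed point. Each orbit is bounded, so it has a cluster point $z$, and $z\in F(T)$. The inequality $\|T^{n+j}x-z\|\le k_j\|T^nx-z\|$ then shows that the orbit converges.

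**Lemma 2.5.** *Let $T$ have a limit retraction.*

(a) *If $F(T)$ is bounded, then $\Omega\ne\emptyset$.*

(b) *If $F(T)\cap VI(C,A)$ is nonempty, then it equals $\Omega$.*

(c) *If $\lambda_n\to\lambda$ and the sequence (1.1) converges strongly, then its limit lies in $\Omega$.*

*Proof.* For (a), apply Lemma 2.3(a) to $S$ on $F(T)$.

For (b), every common solution $z$ lies in $\Omega$. If $p\in\Omega$, then
$$\|p-z\|\le\|G_\lambda p-z\|\le\|(p-\lambda Ap)-(z-\lambda Az)\|\le\|p-z\|.$$
Since $\lambda<2\alpha$, equality in the last step gives $Ap=Az$. Equality in the middle step and firm nonexpansiveness of $P_C$ then give $G_\lambda p-z=p-z$. So $p\in VI(C,A)$.

For (c), if $x_n\to x$, then $z_n\to G_\lambda^2x$ and $T^nz_n\to x$. Hence $T^nG_\lambda^2x\to x$, and $Sx=x$. ∎

The following inequality is the source of the square root. It expresses that an orbit approaches its limit almost normally to $F(T)$.

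**Lemma 2.6.** *If $T$ has the limit retraction $R$, then for $x,y\in C$,*
$$\|T^nx-Ry\|^2\le k_n^2\|x-y\|^2+2\|T^ny-Ry\|\operatorname{dist}(T^nx,F(T)).\tag{2.1}$$

*Proof.* The function $\ell(w)=\|w-Ry\|^2-\|w-T^ny\|^2$ is affine, with gradient $2(T^ny-Ry)$. For $w\in F(T)$,
$$\|w-Ry\|=\|Rw-RT^ny\|\le\|w-T^ny\|,$$
so $\ell(w)\le0$. Therefore $\ell(T^nx)\le2\|T^ny-Ry\|\operatorname{dist}(T^nx,F(T))$, which gives (2.1). ∎

The last two lemmas serve for the counterexamples.

**Lemma 2.7.** *Let $K$ be a bounded closed convex subset of a Hilbert space $E$, let $U,W:K\to K$ be nonexpansive, and let $u,\xi_1\in K$. Fix $\lambda>0$ and $d>\operatorname{diam}K$, and put*
$$C=[0,d]\times K\subset\mathbb R\times E,\qquad A\equiv(-d/\lambda,0),\qquad f\equiv(0,u).$$
*There is a nonexpansive $T:C\to\{0\}\times K$ with $T(0,\xi)=(0,W\xi)$ and $T(d,\xi)=(0,U\xi)$. The sets $F(T)=\{0\}\times F(W)$ and $VI(C,A)=\{d\}\times K$ are nonempty and disjoint. For $\lambda_n\equiv\lambda$ and $x_1=(0,\xi_1)$, scheme (1.1) gives $x_n=(0,\xi_n)$, where*
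$$\xi_{n+1}=\alpha_nu+(1-\alpha_n)W^{n-1}U\xi_n.\tag{2.2}$$

*Proof.* The prescribed mapping is nonexpansive on the union of the two faces, because the faces are at distance $d>\operatorname{diam}K$. Extend it by Lemma 2.3(c) and compose with the projection onto $\{0\}\times K$. The other assertions follow from $G_\lambda(t,\xi)=(d,\xi)$. ∎

A constant mapping $A$ is $\alpha$-inverse strongly monotone for every $\alpha>0$, so these data are admissible.

**Lemma 2.8.** *Let $\theta_n\ge0$, and suppose that for large $n$ the real numbers $\zeta_n$ satisfy*
$$\zeta_{n+1}=(1-\alpha_n)\big(\zeta_n+\theta_n(\sigma_n-\zeta_n)\big).\tag{2.3}$$
*Suppose that there are $\eta>0$ and finite intervals of integers $I_i$, with $\min I_i\to\infty$, such that for large $i$*
$$(-1)^i\sigma_n\ge\tfrac12\quad(n\in I_i),\qquad\sum_{I_i}\theta_n\ge\eta\Big(1+\sum_{I_i}\alpha_n\Big).$$
*Then $\{\zeta_n\}$ does not converge.*

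*Proof.* Suppose that it has a nonpositive limit. For large even $i$ and $n\in I_i$, we have $\alpha_n\le1/2$ and $\zeta_n\le\min\{1/4,\eta/8\}$. Hence
$$\zeta_{n+1}-\zeta_n\ge(\theta_n-\eta\alpha_n)/8 .$$
The sequence therefore increases by at least $\eta/8$ across $I_i$, a contradiction. A nonnegative limit is excluded in the same way, using odd $i$. ∎

## 3. Main results

Let $T$ have a limit retraction and let $\Omega\neq\emptyset$. By Lemma 2.5, the second assumption is necessary for strong convergence when $\lambda_n\to\lambda$, and it is automatic when $F(T)$ is bounded. Let $p$ be the unique fixed point of the contraction $P_\Omega f$. We put
$$q=G_\lambda^2p,\qquad r_n=\|T^nq-p\|,\qquad s_n=\sup_{x\in C}\frac{\operatorname{dist}(T^nx,F(T))}{1+\|x\|}.$$
Since $Rq=p$, the number $r_n$ is the error along a single orbit. It vanishes if a common solution exists. The sequence $\{s_n\}$ is always bounded.

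**Theorem 3.1.** *Suppose that every orbit of $T$ converges in norm, that $\lambda,\lambda_n\in(0,2\alpha)$, and that $\Omega\ne\emptyset$. Let (1.2) hold, and suppose that the following sequences are negligible:*

(i) $|\alpha_{n+1}-\alpha_n|$;

(ii) $|\lambda_n-\lambda|$ *and* $k_n-1$;

(iii) $r_ns_n$.

*Then, for every $x_1\in C$, the sequence (1.1) converges strongly to $p=P_\Omega f(p)$.*

*Proof.* Write $w_n=T^nz_n$, $t_n=\|x_n-p\|^2$ and $u=f(p)-p$.

*Step 1: the sequence is bounded.* For $y\in C$, nonexpansiveness of $G_{\lambda_n}$ and $P_C$ gives
$$\|z_n-G_\lambda^2y\|\le\|x_n-y\|+|\lambda_n-\lambda|\,(\|Ay\|+\|AG_\lambda y\|).\tag{3.1}$$
Apply (2.1) to the pair $z_n,q$, and use (3.1) with $y=p$. For a constant $M$ independent of $n$, we obtain
$$\|w_n-p\|^2\le k_n^2\|z_n-q\|^2+2r_ns_n(1+\|z_n\|)\le t_n+c_n(1+t_n),\tag{3.2}$$
where $c_n=M(k_n-1+|\lambda_n-\lambda|+r_ns_n)$ is negligible.

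We also have
$$\|f(x_n)-p\|^2\le(\rho\sqrt{t_n}+\|u\|)^2\le\rho t_n+\frac{\|u\|^2}{1-\rho}.$$
Convexity of the squared norm now yields
$$t_{n+1}\le t_n-\alpha_n\Big((1-\rho)t_n-\frac{\|u\|^2}{1-\rho}\Big)+c_n(1+t_n).$$
Put $\gamma=(1-\rho)/2$. There is $B>0$ such that $t_n\ge B$ implies
$$1+t_{n+1}\le(1+t_n)\exp(c_n-\gamma\alpha_n).$$
If $t_n<B$, then $t_{n+1}$ is bounded by a constant. By negligibility, the sums $\sum_{n=m}^l(c_n-\gamma\alpha_n)$ are bounded above uniformly in $m\le l$. Hence $\{t_n\}$ is bounded. It follows that $\{w_n\}$ and $\{f(x_n)\}$ are bounded, and that $x_{n+1}-w_n\to0$.

*Step 2: averages.* Put $\beta_n=\langle u,x_{n+1}-p\rangle$. We claim that for each $\eta>0$ there are $J$ and $N$ with
$$\frac1J\sum_{j=0}^{J-1}\beta_{n+j}\le\eta\qquad(n\ge N).\tag{3.3}$$
We use the averaging argument of nonlinear ergodic theory [2]. If the claim fails, then for each $J$ there is $n_J\ge J$ such that
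$$\bar x_J=\frac1J\sum_{j=1}^Jx_{n_J+j}\quad\text{satisfies}\quad\langle u,\bar x_J-p\rangle>\eta .$$
A subsequence of $\{\bar x_J\}$ converges weakly to some $y\in C$, and $\langle u,y-p\rangle\ge\eta$.

By (3.1) and norm convergence of the orbit of $G_\lambda^2y$,
$$
\begin{aligned}
\|x_{n+1}-Sy\|&\le\|x_{n+1}-w_n\|+k_n\|z_n-G_\lambda^2y\|+\|T^nG_\lambda^2y-Sy\|\\
&\le\|x_n-y\|+o(1).
\end{aligned}
$$
Squaring, we get
$$\|x_{n+1}-Sy\|^2-\|x_n-Sy\|^2\le2\langle x_n-y,Sy-y\rangle-\|Sy-y\|^2+o(1).$$
Average over $n_J<n\le n_J+J$ and pass to the limit along the subsequence. The left side telescopes, so $0\le-\|Sy-y\|^2$. Thus $y\in\Omega$. Since $p=P_\Omega f(p)$, this gives $\langle u,y-p\rangle\le0$, a contradiction.

*Step 3: $\{\alpha_n\beta_n\}$ is negligible.* Fix $\eta$ and take $J,N$ from (3.3). The sequence
$$v_n=\sum_{j=0}^{J-1}\Big(1-\frac{j+1}J\Big)\beta_{n+j}$$
is bounded, and $v_n-v_{n+1}=\beta_n-\frac1J\sum_{j=0}^{J-1}\beta_{n+j}$. For $l\ge m\ge N$, summation by parts gives
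$$\sum_{n=m}^l\alpha_n\beta_n\le\eta\sum_{n=m}^l\alpha_n+\sup_n|v_n|\Big(\alpha_m+\alpha_{l+1}+\sum_{n=m}^l|\alpha_{n+1}-\alpha_n|\Big).$$
By (1.2) and (i), the right side is at most $2\eta(1+\sum_{n=m}^l\alpha_n)$ once $m$ is large.

*Step 4: convergence.* We have
$$x_{n+1}-p=\big[\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(w_n-p)\big]+\alpha_nu.$$
Use $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, convexity and (3.2). This gives
$$t_{n+1}\le\big(1-(1-\rho^2)\alpha_n\big)t_n+\Big(1+\sup_jt_j\Big)c_n+2\alpha_n\beta_n .$$
By Lemma 2.2, $t_n\to0$. ∎

**Corollary 3.2.** *Suppose that $F(T)\ne\emptyset$, and that $s_n=o(\sqrt{\alpha_n})$ or $\sum s_n^2<\infty$. Then all orbits of $T$ converge in norm. If moreover $\lambda,\lambda_n\in(0,2\alpha)$, $\Omega\neq\emptyset$, and (1.2), (i), (ii) hold, then $x_n\to p$.*

*Proof.* Comparison with an arbitrary fixed point gives
$$\|T^{n+j}x-T^nx\|\le(1+k_j)\operatorname{dist}(T^nx,F(T)).$$
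Since $s_n\to0$, the orbits are Cauchy. Taking $x=q$ and letting $j\to\infty$ gives $r_n\le2(1+\|q\|)s_n$, so (iii) holds. ∎

We now prove that (iii) is exact. Since $r_n=O(s_n)$, it is natural to take the bound for $r_n$ below the bound for $s_n$.

**Theorem 3.3.** *Let (1.2) hold and let $\lambda_n\equiv\lambda>0$. Let $\{a_n\}$ and $\{b_n\}$ be nonincreasing null sequences with $0<a_n\le b_n$, and suppose that $\{a_nb_n\}$ is not negligible. Then there are a bounded closed convex set $C$ in a separable Hilbert space, a nonexpansive $T:C\to C$ with norm convergent orbits, constant mappings $A$ and $f$, and $x_1\in C$ such that*
$$\Omega\ne\emptyset,\qquad r_n\le a_n,\qquad s_n\le b_n,$$
*and the sequence (1.1) does not converge even weakly.*

*Proof.* After multiplying both sequences by a small constant, we may assume that $b_1\le1/2$, and it suffices to obtain $r_n=a_n$ and $s_n\le2b_n$.

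Choose $\eta>0$ and successive disjoint finite intervals $I_i$ with
$$\sum_{I_i}a_nb_n>\eta\Lambda_i,\qquad\Lambda_i=1+\sum_{I_i}\alpha_n.\tag{3.4}$$
Put $\sigma_n=(-1)^i$ on $I_i$ and $\sigma_n=0$ elsewhere, and let $\kappa_n=a_n/(2b_n)$. Let $\{e_n\}$ be the standard basis of $\ell^2$, and set
$$B=\Big\{w\in\ell^2:w_j\ge0,\ \sum_j\frac{w_j}{a_j+b_j}\le1\Big\},\qquad K=[-1,1]\times B .$$

*The mapping $W$.* Define a nonexpansive $V:\ell^2\to\ell^2$ by $(Vw)_1=0$ and $(Vw)_{j+1}=(w_j-a_j+a_{j+1})_+$. Put
$$W(\zeta,w)=(\zeta,P_BVw).$$
Replacing a coordinate by zero preserves $B$, so $P_B$ does not enlarge supports. The second component of $W^{n-1}(\zeta,w)$ therefore lies in $B$ and is supported on $\{j\ge n\}$. Its norm is at most $a_n+b_n\le2b_n$. Hence $W^n(\zeta,w)\to(\zeta,0)$ and $F(W)=[-1,1]\times\{0\}$. By induction,
$$W^{n-1}\big(\zeta,(a_1+h)e_1\big)=\big(\zeta,(a_n+\min\{h,b_n\})e_n\big)\qquad(0\le h\le b_1).\tag{3.5}$$

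*The mapping $U$.* Define $\Gamma(\zeta,w)=(\zeta',w')$ on $K$ by
$$\zeta'=\zeta+\frac1{16}\sum_j\kappa_{j+1}w_j^2(\sigma_{j+1}-\zeta),\qquad w_j'=(1-\kappa_{j+1})w_j .$$
Put $Q=\sum_j\kappa_{j+1}w_j^2$. Since $Q\le1$, the mapping $\Gamma$ sends $K$ into $K$.

Consider the derivative of $\Gamma$ in a direction $(\delta,v)$, and put $\nu=(\sum_j\kappa_{j+1}v_j^2)^{1/2}$. By the Cauchy–Schwarz inequality, the square of its first component is at most
$$\Big(\big(1-\tfrac Q{16}\big)|\delta|+\tfrac{\sqrt Q}4\,\nu\Big)^2\le\Big(\big(1-\tfrac Q{16}\big)^2+\tfrac Q{16}\Big)(\delta^2+\nu^2)\le\delta^2+\nu^2 .$$
The squared norm of its second component is at most $\|v\|^2-\nu^2$. Thus $\Gamma$ is nonexpansive, and so is
$$U(\zeta,w)=\big(\zeta',(a_1+\min\{\|w'\|,b_1\})e_1\big).$$

Apply Lemma 2.7 with $u=\xi_1=0$. The orbits of $T$ converge in norm, $s_n\le2b_n$, and $\Omega=\{0\}\times[-1,1]\times\{0\}$. By (3.5), $r_n=a_n$.

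*The iterates.* For $n\ge2$ we have $\xi_n=(\zeta_n,h_ne_{n-1})$, where
$$h_{n+1}=(1-\alpha_n)\big(a_n+\min\{(1-\kappa_n)h_n,b_n\}\big),$$
and $\zeta_n$ satisfies (2.3) with $\theta_n=\kappa_nh_n^2/16$.

Put $D_n=(b_n-h_n)_+$. The minimum above is at least
$$(1-\kappa_n)(b_n-D_n)\ge b_n-D_n-a_n/2 .$$
Hence $h_{n+1}\ge b_n-D_n+a_n/2-2\alpha_nb_n$, and therefore
$$D_{n+1}\le(D_n-a_n/2)_++2\alpha_nb_n.\tag{3.6}$$

Call $n$ *low* if $h_n<b_n/2$. For a low index, $D_n\ge a_n/2$. Multiply (3.6) by $b_n$, use $b_{n+1}\le b_n$, and sum over $I_i$. With $m=\min I_i\ge2$, this gives
$$\sum_{n\in I_i,\ n\text{ low}}a_nb_n\le2b_mD_m+4b_m^2\sum_{I_i}\alpha_n\le4b_m^2\Lambda_i .$$
For large $i$ the right side is at most $\eta\Lambda_i/2$. If $n$ is not low, then $\theta_n\ge a_nb_n/128$. By (3.4), $\sum_{I_i}\theta_n\ge\eta\Lambda_i/256$ for large $i$. Lemma 2.8 shows that the coordinate $\zeta_n$ of $x_n$ does not converge. ∎

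The choice $a_n=b_n=\sup_{j\ge n}\sqrt{\alpha_j}$ shows that no weights satisfying (1.2) work for all mappings with norm convergent orbits. For power rates, three dimensions are enough.

**Theorem 3.4.** *Let $\alpha_n=n^{-\mu}$ with $0<\mu\le1$, let $\lambda_n\equiv\lambda\in(0,2\alpha)$, and let $\beta>0$. Consider all data in which $C\subset\mathbb R^3$ is compact and convex, $T$ is nonexpansive, and $s_n=O(n^{-\beta})$. The sequence (1.1) converges for all such data if and only if $\beta>\mu/2$.*

*Proof.* Sufficiency follows from Corollary 3.2 and Lemmas 2.3(a) and 2.5(a).

Let $\beta\le\mu/2$. On $K=[-1,1]\times[0,1]$ define
$$W(\zeta,h)=(\zeta,\phi(h)),\qquad\phi(h)=h(1+h^{1/\beta})^{-\beta},$$
$$U(\zeta,h)=\Big(\zeta+\frac{h^2}{25}(\sin\log h-\zeta),\,1\Big),\qquad U(\zeta,0)=(\zeta,1).$$
We have $\phi'(h)=(1+h^{1/\beta})^{-\beta-1}\in(0,1]$ and $\phi(n^{-\beta})=(n+1)^{-\beta}$. The gradient of the first component of $U$ has squared norm at most
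$$(1-h^2/25)^2+(h/5)^2\le1 .$$
So $U$ and $W$ are nonexpansive self-mappings of $K$.

Apply Lemma 2.7 with $u=\xi_1=0$. Then $s_n\le n^{-\beta}$. The iterates $\xi_n=(\zeta_n,h_n)$ satisfy $h_{n+1}=(1-\alpha_n)n^{-\beta}$. For $n\ge3$ they also satisfy (2.3), with
$$\theta_n=h_n^2/25,\qquad\sigma_n=\sin\log h_n=-\sin(\beta\log n)+o(1).$$
Let $I_i=\{n:|\beta\log n-(i-\frac12)\pi|\le\pi/4\}$. For large $i$ and $n\in I_i$, we have $(-1)^i\sigma_n\ge1/2$ and $\theta_n\ge\alpha_n/50$. Moreover,
$$\sum_{I_i}\alpha_n\ge\sum_{I_i}\frac1n\longrightarrow\frac\pi{2\beta}>1 .$$
Lemma 2.8 applies with $\eta=1/100$. ∎

Theorem 3.1 asks for norm convergence of every orbit. In infinite dimensions this cannot be weakened to the asymptotic regularity of Theorem 1.1, even in its uniform version and even when $r_n\equiv0$.

**Theorem 3.5.** *Let $\lambda_n\equiv\lambda>0$. There are a bounded closed convex set $C$, a nonexpansive $T:C\to C$, constant mappings $A$ and $f$, and $x_1\in C$ such that*
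$$\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0,\qquad\Omega=\{0\},\qquad r_n\equiv0,$$
*and the sequence (1.1) fails to converge strongly for every choice of weights satisfying (1.2).*

*Proof.* We first construct a norm-preserving, asymptotically regular mapping whose only fixed point is $0$. Obtaining nonexpansive mappings of $L^2$ from order-preserving $L^1$-contractions is a known device; compare Krengel and Lin [9].

Let $\mathcal Q\subset L^2(\mathbb N\times(0,\infty))$ be the closed convex cone of nonnegative functions that are nonincreasing in the second variable. A function $g\in\mathcal Q$ is determined by its level lengths
$$g^t(j)=|\{y:g(j,y)>t\}|\qquad(t>0),$$
and $\|g\|^2=\int_0^\infty2t\|g^t\|_{\ell^1}\,dt$.

Define $M$ on $\ell^1$ by $(Mv)(j)=\frac12(v(j)+v(j-1))$, where $v(0)=0$. For each $j$, the function $t\mapsto(Mg^t)(j)$ is nonincreasing, right-continuous and tends to zero at infinity. Also, $M$ preserves the norm of nonnegative sequences. Hence
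$$(W_0g)^t=Mg^t$$
defines a mapping $W_0:\mathcal Q\to\mathcal Q$ with $\|W_0g\|=\|g\|$. Since $Mv=v$ forces $v=0$, we have $F(W_0)=\{0\}$.

For $a,b\ge0$, the number $(a-b)_+^2$ is twice the area of $\{(s,t):b\le s<t<a\}$. The level sets in each copy of $(0,\infty)$ are initial intervals, so Fubini's theorem gives
$$\|(g-h)_+\|^2=2\iint_{0<s<t}\|(g^t-h^s)_+\|_{\ell^1}\,ds\,dt\qquad(g,h\in\mathcal Q).\tag{3.7}$$
Since $\|(Mv)_+\|_{\ell^1}\le\|v_+\|_{\ell^1}$, formula (3.7) and its version with $g,h$ interchanged show that $W_0$ is nonexpansive.

Since $h^s\ge h^t$ and $g^s\ge g^t$ for $s<t$, the same two formulas give $\|g-h\|^2\le\int_0^\infty2t\|g^t-h^t\|_{\ell^1}\,dt$. By unimodality of the binomial coefficients,
$$\|W_0^{n+1}g-W_0^ng\|^2\le\|M^{n+1}-M^n\|\,\|g\|^2=2^{-n}\binom n{\lfloor n/2\rfloor}\|g\|^2 .$$
This tends to zero uniformly on bounded sets. By Lemma 2.3(b), $W_0^ng\rightharpoonup0$.

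Now fix a unit vector $g_*\in\mathcal Q$, and put
$$K=\{(\zeta,g)\in[0,\infty)\times\mathcal Q:\zeta^2+\|g\|^2\le1\},$$
$$W(\zeta,g)=(\zeta,W_0g),\qquad U(\zeta,g)=(\|g\|,\zeta g_*).$$
Apply Lemma 2.7 with $u=\xi_1=(1,0)$. The mapping $T$ is uniformly asymptotically regular and has a limit retraction, with $S(t,\zeta,g)=(0,\|g\|,0)$. Thus $\Omega=\{0\}$. Since $U$ and $W$ fix $0$, we have $r_n\equiv0$.

Writing $\xi_n=(\zeta_n,g_n)$, we obtain from (2.2)
$$\zeta_{n+1}=\alpha_n+(1-\alpha_n)\|g_n\|,\qquad\|g_{n+1}\|=(1-\alpha_n)\zeta_n .$$
Therefore $\zeta_n+\|g_n\|=1$ for all $n$. So $\{x_n\}$ does not converge strongly to $0$, which by Lemma 2.5(c) is its only possible strong limit. ∎

**Remark 3.6.** The conditions of Theorem 1.1 on $\alpha_n$ and $\lambda_n$ are also insufficient, even when $r_n=s_n=0$.

(a) In Lemma 2.7 take $K=[-1,1]$, $W=I$, $U=-I$ and $u=\xi_1=1$. Let $\alpha_n=1/n$ for even $n$ and $\alpha_n=0$ for odd $n$. Then $\xi_n=(-1)^{n-1}$, so (i) cannot be omitted. This is a known obstruction for Halpern's iteration; compare [15].

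(b) Let $C=[0,4]$, $Tx=\operatorname{dist}(x,2\mathbb Z)$, $A\equiv-1$, $f\equiv0$ and $\lambda=1$. Then $\Omega=[0,1]$ and $p=0$. For $\lambda_n=1+\alpha_n/4$ and $x_1=0$, induction gives $x_n\in[0,\frac12]$ and
$$\tfrac12-x_{n+1}=(1-\alpha_n)\big(\tfrac12-x_n\big)+\tfrac12\alpha_n^2 .$$
Hence $x_n\to\frac12\ne p$. Errors in the step size thus act at first order.

## 4. Applications

A Hölder error bound for an averaged mapping gives a power rate for its orbits; see Borwein, Li and Tam [4]. Our first application converts this into a rule for the weights.

**Theorem 4.1.** *Let $C$ be bounded, and let $T=(1-\theta)I+\theta N$, where $0<\theta<1$ and $N:C\to C$ is nonexpansive. Suppose that for some $\kappa>1$ and $M>0$,*
$$\operatorname{dist}(x,F(T))^\kappa\le M\|x-Tx\|\qquad(x\in C).$$
*Let $\lambda_n\equiv\lambda\in(0,2\alpha)$ and $\alpha_n=n^{-\mu}$, where $0<\mu\le1$ and $\mu(\kappa-1)<1$. Then (1.1) converges strongly to $p=P_\Omega f(p)$.*

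*Proof.* For $z\in F(T)$ we have $\|Tx-z\|^2\le\|x-z\|^2-\frac{1-\theta}\theta\|x-Tx\|^2$. Hence $d_n=\operatorname{dist}(T^nx,F(T))^2$ satisfies $d_{n+1}\le d_n-cd_n^\kappa$, where $c=(1-\theta)/(\theta M^2)$. As long as $d_{n+1}>0$, convexity of $t\mapsto t^{1-\kappa}$ gives
$$d_{n+1}^{1-\kappa}\ge d_n^{1-\kappa}+c(\kappa-1).$$
Thus $s_n^2\le(c(\kappa-1)n)^{-1/(\kappa-1)}=o(\alpha_n)$. Apply Lemma 2.5(a) and Corollary 3.2. ∎

With the same rate estimate, a first-order perturbation argument requires $\mu(\kappa-1)<1/2$.

Our second application concerns the quality of the limit when $C=H$ and $A$ is a gradient. Several gradient steps followed by a projection need not produce a constrained minimizer; see, for example, [14]. For the two steps in (1.1), with step size $1/L$, the loss is bounded by an absolute factor.

**Theorem 4.2.** *Let $\varphi:H\to\mathbb R$ be convex with $L$-Lipschitz gradient and $\inf\varphi=0$. Let $C=H$, $A=\nabla\varphi$ and $\lambda=1/L$, and let $T$ have the limit retraction $R$. Then every $p\in\Omega$, and in particular the limit in Theorem 3.1, satisfies*
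$$\varphi(p)\le5\inf_{F(T)}\varphi .$$
*If $R=P_{F(T)}$, which holds whenever $F(T)$ is an affine subspace, then*
$$\varphi(p)\le\tfrac43\inf_{F(T)}\varphi .$$
*The constant $4/3$ is best possible, even for projections onto lines in $\mathbb R^2$.*

*Proof.* We may assume that $L=1$. We use the standard inequalities [3]
$$\varphi(v)\ge\varphi(u)+\langle Au,v-u\rangle+\tfrac12\|Av-Au\|^2,\qquad\varphi(u)\ge\tfrac12\|Au\|^2.\tag{4.1}$$
The first also shows that $A$ is $1$-inverse strongly monotone.

Put $g=Ap$, $y=p-g$, $h=Ay$ and $q=y-h$, so that $Rq=p$. Let $z\in F(T)$ and $e=Az$. Adding the first inequality for $(u,v)=(p,z)$ and $(y,z)$ gives
$$2\varphi(z)\ge\varphi(p)+\varphi(y)+\langle g+h,z-p\rangle+\langle g,h\rangle+\tfrac12\|e-g\|^2+\tfrac12\|e-h\|^2.\tag{4.2}$$

Since $\|p-z\|\le\|q-z\|$, we have $\langle g+h,z-p\rangle\ge-\frac12\|g+h\|^2$. Therefore
$$2\varphi(z)\ge\varphi(p)+\varphi(y)+\|e\|^2-\langle e,g+h\rangle .$$
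Double this, add $\varphi(z)\ge\frac12\|e\|^2$, and minimize the right side over $e$. We obtain
$$5\varphi(z)\ge2\varphi(p)+2\varphi(y)-\tfrac25\|g+h\|^2 .$$
By (4.1), $\varphi(p)\ge\varphi(y)+\frac12\|g\|^2+\frac12\|h\|^2$ and $\varphi(y)\ge\frac12\|h\|^2$. Hence
$$\varphi(p)+2\varphi(y)\ge\tfrac12\|g\|^2+2\|h\|^2\ge\tfrac25\|g+h\|^2,$$
and the first estimate follows.

If $F(T)$ is an affine subspace, then the affine function $w\mapsto\|w-Rx\|^2-\|w-x\|^2$ is nonpositive on it, hence constant on it. So $x-Rx$ is orthogonal to $F(T)-Rx$, and $R=P_{F(T)}$.

Now suppose that $R=P_{F(T)}$. Then $\langle g+h,z-p\rangle\ge0$. The last two terms of (4.2) add up to at least $\frac14\|g-h\|^2$. By (4.1),
$$\varphi(y)\ge\tfrac12\varphi(y)\ge\tfrac12\varphi(p)-\tfrac12\|g\|^2+\tfrac14\|g-h\|^2 .$$
Substitution in (4.2) gives $2\varphi(z)\ge\frac32\varphi(p)+\frac12\|h\|^2$, which proves the second estimate.

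For sharpness, let $\varepsilon>0$ and let $\Delta$ be the triangle with vertices $(0,0)$, $(0,\varepsilon)$ and $(1,\varepsilon)$. Put
$$\varphi(x)=\max_{u\in\Delta}\big(\langle u,x\rangle-\tfrac12\|u\|^2\big)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,\Delta)^2 .$$
This function is convex, $\nabla\varphi=P_\Delta$, and $\min\varphi=0$.

Let $p=(1,2\varepsilon)$, and let $T$ be the projection onto the line through $p$ perpendicular to $p$. Then $G_1p=(0,\varepsilon)$, $G_1^2p=0$ and $T0=p$. Thus $p\in\Omega$, and $p$ is the limit of (1.1) for $f\equiv p$. The point $z=(\frac12,\,2\varepsilon+\frac1{4\varepsilon})$ lies on the line, and
$$\varphi(p)\ge\tfrac12,\qquad\varphi(z)\le\tfrac18+\varepsilon\Big(2\varepsilon+\frac1{4\varepsilon}\Big)=\tfrac38+2\varepsilon^2 .$$
Letting $\varepsilon\to0$ completes the proof. ∎

We do not claim that the constant $5$ is optimal.
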